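\documentclass[12pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\score}{\mathrm{score}}

\title{Hardness of Supergeo Design:\\ A Direct Reduction from Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of \citet{chen2023} that
supergeo design with groups of three is strongly NP-hard. The original proof
rests on the strong NP-hardness of numerical 3-dimensional matching, a closely
related problem whose hardness takes most of the work to establish. We start
instead from exact cover by 3-sets, and represent a set $\{x,y,z\}$ by the three
numbers $2x+2y$, $x+y+z$ and $x+y-z$. A parity argument shows that this
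reduction is correct. The proof uses no hardness result about numbers, and it
produces instances with $N$ geos whose values are at most $4N^3$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Advertisers often measure the effect of a campaign by pairing similar geographic
regions (\emph{geos}) and treating one region in each pair. Some regions have no
good partner. The \emph{supergeo design} of \citet{chen2023} therefore lets
either side of a pair be a union of regions. This freedom has a computational
price. A best pairing can be computed by weighted matching \citep{edmonds1965},
but \citet{chen2023} show that the problem with three geos in each group is
strongly NP-hard. Their theorem is the reason for turning to integer programming
and to heuristics \citep[see also][]{shaw2025}.

The theorem concerns splitting a list of integers into triples with $a+b=c$.
\citet{chen2023} derive it from numerical 3-dimensional matching (N3DM), which
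asks for triples with $a+b+c=B$ drawn from three classes. They reflect one class
and separate the classes by large offsets. The task of encoding a combinatorial
choice in three-term sums of small integers is thus left to the cited hardness
of N3DM. The classical argument for that result starts from 3-dimensional
matching, builds a problem about four-term sums, and then breaks the quadruples
into triples \citep[Section~4.2 and problem SP16]{gj1979}. Another argument
passes through triangle decompositions of tripartite graphs and Latin square
completion \citep{hulett2008,mit2024}. Recently, \citet[Lemma~A.1]{dhar2026}
shortened the classical chain for the related 3-Partition problem to one
reduction, with nine numbers for each triple of the matching instance.

\paragraph{A sum-and-difference gadget.}
The equation $a+b=c$ offers a choice that $a+b+c=B$ does not: two given numbers
can be completed either by their sum or by their difference. This choice is
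enough to record whether a set belongs to an exact cover, so the passage through
equal-sum problems can be dropped altogether.

Several ingredients come from earlier work. Replacing each set by a gadget with
a ``used'' and an ``unused'' state is the local replacement method of
\citet[Section~3.2]{gj1979}. Splitting a long sum by means of a partial sum
appears in their treatment of 3-Partition. Gadgets that yield one triple when
unused and two when used occur in the work of \citet{chenhall2026} on the
maximization version of N3DM. We keep the numbers small by the greedy method
familiar from Sidon sequences \citep{mian1944}. We have not seen the
sum-and-difference gadget, or its parity analysis, elsewhere.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the full theorem, including strong NP-hardness, by one reduction
from exact cover by 3-sets. It uses one geo per element and three per set.
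\item We record an independent reduction of a few lines from edge partition into
triangles. It relies on a less basic source problem, and gives distinct values.
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:reduction} states
the theorem, illustrates the gadget, and compares the argument with the earlier
one. Section~\ref{sec:future} lists two further questions. The complete proof is
in Appendix~\ref{app:proof}, and the second reduction is in
Appendix~\ref{app:triangles}.

\section{Model}\label{sec:model}
We use the notation of \citet{chen2023}. There is a set $\mathcal{G}$ of $N$
geos, and each geo $g$ has a positive integer value $Z_g$. Different geos may
have the same value. A group $G\subseteq\mathcal{G}$ is scored by the best
balance that two complementary parts of it can reach:
\[
\score(G):=\min_{H\subseteq G}
\Big(\sum_{g\in H}Z_g-\sum_{g\in G\setminus H}Z_g\Big)^2 .
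\]
A design partitions $\mathcal{G}$ into groups with sizes between $\ell$ and $u$,
and its loss is the sum of their scores. We consider $\ell=u=3$. Because values
are positive, \emph{a triple has score zero exactly when one of its values is
the sum of the other two.}

We write $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ for the standard basis of
$\mathbb{Z}^n$.

\section{Reduction}\label{sec:reduction}

\subsection{NP-hardness}
An algorithm that minimizes the loss can tell whether the minimum is zero, and
that question is already hard.

\begin{theorem}[NP-hardness; \citealp{chen2023}]\label{thm:main}
Given $N=3m$ geos with positive integer values, it is NP-hard to decide whether
they can be partitioned into $m$ triples of score zero. This holds even if all
values are at most $4N^3$, so the problem is strongly NP-hard.
\end{theorem}

\noindent The original result has an unspecified polynomial in place of $4N^3$.
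Appendix~\ref{app:proof} contains the proof.

\subsection{The gadget}
Give each element of an exact cover instance a numerical label, and create a geo
whose value is twice that label. For a set with labels $x>y>z$, create geos with
values $2x+2y$, $x+y+z$ and $x+y-z$. For example, labels $100$, $10$, $1$ give
element values $200$, $20$, $2$ and set values $220$, $111$, $109$. The gadget
has two states:
\begin{align*}
\text{unused:}&\qquad 109+111=220,\\
\text{used:}&\qquad 109+\mathbf{2}=111,\qquad \mathbf{200}+\mathbf{20}=220.
\end{align*}
It takes none of its elements in the first state and all three in the second.
For suitable labels, parity keeps the geos with values $x+y\pm z$ together.
Their triple is completed by their sum or by their difference, and this
determines the state.

\paragraph{Comparison.}
Exact cover by 3-sets contains 3-dimensional matching as a special case. Our
proof therefore starts where the classical chain starts, and replaces all three
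of its stages: the encoding by four-term sums, with dummy copies of elements;
the passage to three-term sums, with pairing and filler items; and the
conversion to $a+b=c$, with class offsets. The whole argument is comparable in
length to the last stage alone.

\section{Future work}\label{sec:future}
\begin{itemize}
\item The experiments of \citet{chen2023} use $\ell=2$ and $u=4$, which
Theorem~\ref{thm:main} does not address. A similarly small gadget for that
setting would be useful.
\item Our values are cubic in $N$. It would be interesting to see how far an
equally short proof can lower this bound.
\end{itemize}

\appendix

\section{Proof of NP-hardness}\label{app:proof}
The only outside result needed for Theorem~\ref{thm:main} is the following.

\begin{theorem}[Exact cover by 3-sets; \citealp{karp1972}; SP2 in
\citealp{gj1979}]
Given a multiple $n$ of $3$ and a family $\mathcal{S}$ of distinct three-element
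sets with union $[n]$, it is NP-hard to decide whether some subfamily of
$\mathcal{S}$ partitions $[n]$.
\end{theorem}

\noindent We carry out the reduction with vectors, and turn them into integers
by a greedy choice of labels.

\begin{lemma}[Greedy labels]\label{lem:labels}
Given a finite set $D$ of nonzero vectors in $\mathbb{Z}^n$, one can find in
polynomial time integers $0<p_1<\dots<p_n\le n+|D|$ such that $d\cdot p\ne0$ for
all $d\in D$.
\end{lemma}

\begin{proof}
Let $D_i$ consist of the vectors in $D$ whose last nonzero coordinate is the
$i$-th. Put $p_0=0$, and let $p_i$ be the least integer above $p_{i-1}$ such
that $d_1p_1+\dots+d_ip_i\neq0$ for all $d\in D_i$. Each $d$ excludes at most
one value, so $p_i\le p_{i-1}+1+|D_i|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an exact cover instance $(n,\mathcal{S})$. Whenever a set
$S\in\mathcal{S}$ is under discussion, $x>y>z$ denote its elements. Each element
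$i\in[n]$ becomes a geo with vector $v(i)=2e_i$. Each set $S$ gives three geos
$a_S,b_S,c_S$ with vectors
\begin{align*}
v(a_S)&=2e_x+2e_y,\\
v(b_S)&=e_x+e_y+e_z,\\
v(c_S)&=e_x+e_y-e_z.
\end{align*}
The number of geos, $N=n+3|\mathcal{S}|$, is a multiple of $3$. Call a triple of
geos \emph{balanced} if one of its vectors is the sum of the other two.

\medskip\noindent\textbf{From a cover to balanced triples.}
For each $S$ in an exact cover, take $\{x,y,a_S\}$ and $\{z,b_S,c_S\}$. For
every other $S$, take $\{a_S,b_S,c_S\}$. These triples are balanced and
partition the geos.

\medskip\noindent\textbf{From balanced triples to a cover.}
Fix a partition into balanced triples. Let the \emph{weight} of a geo be the sum
of its coordinates, so that $c_S$, $i$, $b_S$, $a_S$ have weights $1$, $2$, $3$,
$4$. Modulo $2$, the vectors of $b_S$ and $c_S$ equal the indicator vector of
$S$, and the vectors of the geos of even weight vanish.

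The three vectors in the triple containing $b_S$ sum to zero modulo $2$. Hence
exactly one other member has odd weight, and its vector is congruent to
$v(b_S)$. That member must be $c_S$. The third vector has positive weight, so it
is either
\[
v(b_S)+v(c_S)=v(a_S)\qquad\text{or}\qquad v(b_S)-v(c_S)=v(z).
\]
In the second case the triple is $\{z,b_S,c_S\}$, and we call $S$ \emph{used}.
In the first case we may assume that the triple is $\{a_S,b_S,c_S\}$: exchanging
$a_S$ with the third member, which has the same vector, preserves balance and
disturbs no triple already in one of these two forms.

Outside these triples there remain only element geos and the geos $a_S$ of the
used sets. Their weights are $2$ and $4$, so every remaining triple has weights
$2+2=4$ and is therefore of the form $\{x,y,a_S\}$. Thus the triples that
contain elements are precisely $\{x,y,a_S\}$ and $\{z,b_S,c_S\}$ for the used
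sets $S$. Each element lies in exactly one triple, so the used sets partition
$[n]$.

\medskip\noindent\textbf{From vectors to values.}
Apply Lemma~\ref{lem:labels} to the set $D$ of nonzero vectors of the form
$v(f)+v(g)-v(h)$, where $f,g,h$ are distinct geos, and put
$Z_g:=v(g)\cdot p$. These values are positive because $p$ is positive and
increasing, and
\[
Z_g\le 4p_n\le 4\big(n+N(N-1)(N-2)\big)\le 4N^3 .
\]
By the choice of $p$, a triple satisfies $Z_f+Z_g=Z_h$ if and only if
$v(f)+v(g)=v(h)$. The triples of score zero are therefore exactly the balanced
ones. The construction takes polynomial time, which completes the proof.
\end{proof}

\section{Additional reduction}\label{app:triangles}
This section is not needed for Theorem~\ref{thm:main}. It shows that even the
gadget can be omitted if one is willing to quote the following result.

\begin{theorem}[Edge partition into triangles; \citealp{holyer1981}]
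It is NP-hard to decide whether the edges of a given simple graph can be
partitioned into triangles.
\end{theorem}

\noindent Edge labels that telescope around a triangle are used for tripartite
graphs, together with class offsets, in the N3DM reduction of
\citet{hulett2008} as presented by \citet{mit2024}. The next statement also
follows by combining that reduction with the one of \citet{chen2023}. For the
equation $a+b=c$ the same idea needs neither a tripartition nor offsets.

\begin{theorem}[Distinct values]
The decision problem in Theorem~\ref{thm:main} is NP-hard for pairwise distinct
values of size $O(N^3)$.
\end{theorem}

\begin{proof}
Take a simple graph on $[n]$ with $N$ edges. We may assume that $3$ divides $N$
and that no vertex is isolated, so $n\le 2N$. Each edge $\{i,j\}$ with $i<j$
becomes a geo with vector $e_j-e_i$. A triangle $i<j<k$ is balanced, since
$(e_j-e_i)+(e_k-e_j)=e_k-e_i$. Conversely, reduction modulo $2$ shows that the
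three edges of a balanced triple meet every vertex an even number of times, so
they form a triangle.

Apply Lemma~\ref{lem:labels} to all nonzero vectors $v(f)+v(g)-v(h)$ and
$v(f)-v(g)$, and give the edge $\{i,j\}$ the value $p_j-p_i$. These values are
positive, distinct and $O(N^3)$, and the triples of score zero are exactly the
triangles.
\end{proof}

\end{document}
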